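\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\energy}{\mathrm{E}}
\newcommand{\length}{\mathrm{L}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Metric Evaluations Needed to Minimize Curve Length]{The Number of Metric Evaluations Needed\\ to Minimize Curve Length in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the computation of shortest curves for a Riemannian metric on $\R^D$, $D\ge2$, that is accessible through exact point evaluations. The ellipticity constant and the H\"older $C^r$ norm of the metric are bounded by a fixed, sufficiently large number. Cost means the number of evaluations, and constants may depend on $D$. Finding curves within a factor $1+\eps$ of the minimal length between all pairs of points of the unit cube has deterministic cost of order $\eps^{-D/r}$. Our main result is that, for every $r>0$, the optimal randomized cost is $\eps^{-\kappa}$ up to a logarithmic factor, where
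\[
\kappa=\max\Bigl\{\frac{D}{r+\beta/2},\ \frac{D-\beta}{r}\Bigr\}<\frac Dr,
\qquad \beta=\min\Bigl\{1,\frac r2\Bigr\}.
\]
For $r\ge2$ the lower bound holds already for one pair of points. We also determine the deterministic cost of solving the energy minimization problem from a closed set to a point, averaged over the point. It is of order $\eps^{-1/r}$ for $r\ge2$ and of order $\eps^{-D/r}$ for $r<2$.
\end{abstract}

\maketitle

\section{Introduction}

Shortest curves of a Riemannian metric are needed in motion planning, image processing and shape analysis, and two families of methods are widely used to compute them. Mesh methods such as fast marching \cite{Tsi95,Set96} sample the metric throughout the domain and approximate a global minimizer. Variational methods \cite{RW15,Kit25,RH25} discretize only the curve and minimize a quadrature of its energy. Kitaoka \cite{Kit25} proved that the linear interpolant of a discrete minimizer with $N$ segments has squared length within $O(N^{-1/2})$ of the minimum, using only ellipticity and Lipschitz bounds on a smooth metric. One motivation given there is that no mesh of the ambient space is required.

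The discrete energy is not convex, however, and the estimate concerns its global minimizer. It does not say how much of the metric must be examined before such a curve is found. In this paper we ask this question for all methods at once: how many evaluations of the metric are needed to find nearly shortest curves? We show that no deterministic method improves on a full mesh in the worst case, that randomized methods do, and by how much. We also find the regularity at which a deterministic method can dispense with the mesh for a typical endpoint.

The setting is as follows. Let $D\ge2$ and $\Omega=[0,1]^D$. Write $r>0$ as $r=m+\alpha$, with an integer $m\ge0$ and $0<\alpha\le1$. The norm $\|F\|_{C^r}$ is the maximum of the supremum norms of the derivatives of order at most $m$ and of the $\alpha$-H\"older seminorms of those of order $m$. Thus $r=1$ means Lipschitz, as in \cite{Kit25}, and $r=2$ means $C^{1,1}$. For $\Lambda\ge1$, let $\G^r$ be the class of metrics $g_x(v,v)=v^\top H(x)v$ on $\R^D$ with
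\[
\Lambda^{-1}|v|^2\le g_x(v,v)\le\Lambda|v|^2,\qquad \|H\|_{C^r}\le\Lambda .
\]
Curves are Lipschitz. The energy and length of $\gamma\colon[0,T]\to\R^D$ are
\[
\energy^g(\gamma)=\int_0^T g_\gamma(\dot\gamma,\dot\gamma)\,ds,\qquad
\length^g(\gamma)=\int_0^T g_\gamma(\dot\gamma,\dot\gamma)^{1/2}\,ds,
\]
and $d^g$ is the resulting distance between points or sets. A curve from $x$ to $y$ is \emph{$\eps$-minimal} if $\length^g(\gamma)\le(1+\eps)d^g(x,y)$. Positive constants $c,C$ depend only on $D,r,\Lambda$, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $\eps$ is smaller than such a constant. We put
\begin{equation}\label{eq:kappa}
\beta=\min\Bigl\{1,\frac r2\Bigr\},\qquad
\kappa=\max\Bigl\{\frac{D}{r+\beta/2},\ \frac{D-\beta}{r}\Bigr\}.
\end{equation}

An \emph{algorithm} evaluates $H$ at finitely many points of $\R^D$, each of which may depend on the earlier values. Only evaluations are counted, and other computation is unrestricted. A deterministic algorithm must succeed for every $g\in\G^r$. A randomized algorithm must succeed with probability at least $3/4$ for every $g\in\G^r$. In the \emph{all-pairs problem}, success means returning an $\eps$-minimal curve from $x$ to $y$ simultaneously for all $x,y\in\Omega$. Let $n^{\mathrm{det}}(\eps)$ and $n^{\mathrm{ran}}(\eps)$ be the least worst-case numbers of evaluations with which the two kinds of algorithm solve it.

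\begin{theorem}\label{thm:main}
Let $D\ge2$, $r>0$ and $\Lambda\ge\Lambda_0(D,r)$. Then
\[
n^{\mathrm{det}}(\eps)\asymp\eps^{-D/r},\qquad
c\,\eps^{-\kappa}\le n^{\mathrm{ran}}(\eps)\le C\eps^{-\kappa}\log^4(1/\eps).
\]
The deterministic lower bound, and for $r\ge2$ also the randomized one, hold even if a curve is required only between $(0,\dots,0)$ and $(1,0,\dots,0)$.
\end{theorem}

Since $\kappa<D/r$, randomization saves a power of $\eps$ for every $D\ge2$ and every $r$. For Lipschitz metrics the deterministic exponent is $D$, whereas $\kappa=8/5$ in the plane and $\kappa=D-1/2$ for $D\ge3$. The lower bounds come from metrics with many minimal curves of equal length. We hide small perturbations along these curves, so that an $\eps$-minimal curve reveals which of them has been shortened most.

The randomized upper bound is attained by replacing $g$ with one sparse random metric. The evaluation points are chosen without looking at $g$ or at the endpoints.

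\begin{theorem}\label{thm:sparse}
Let $D\ge2$, $r>0$ and $\Lambda\ge1$. There is a randomized construction that draws a finite set $S\subset\R^D$ independently of $g\in\G^r$ and builds from $H|_S$ a smooth metric $\hat g$, Euclidean outside a fixed ball. For each $g\in\G^r$, with probability at least $3/4$ all of the following hold.
\begin{enumerate}
\item $|S|\le C\eps^{-\kappa}\log^4(1/\eps)$.
\item Every curve with endpoints in $\Omega$ that is $\eps$-minimal for $\hat g$ is $C\eps$-minimal for $g$.
\item $|d^{\hat g}(x,y)-d^g(x,y)|\le C\eps$ for all $x,y\in\Omega$.
\end{enumerate}
\end{theorem}

By (2) and (3), a $\hat g$-minimal curve between any two non-empty closed sets $X^{(0)},X^{(1)}\subset\Omega$ has $g$-length at most $d^g(X^{(0)},X^{(1)})+C\eps$. The metric $\hat g$ satisfies the hypotheses of \cite{Kit25}, so discrete energy minimization can be applied to it with no further evaluations of $g$.

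To build $\hat g$, we expand $H$ into local corrections on dyadic scales, keep a random fraction of the fine ones, and rescale those that are kept. The pointwise error can be much larger than $\eps$, but it averages out along any fixed curve. The difficulty is that a minimizer of $\hat g$ is not fixed: it can bend towards the places where the error is favorable. We prove that what a curve gains in this way is controlled by the square root of its excess energy, while what it pays is the excess itself.

Our last result concerns a typical endpoint. In the \emph{target problem}, a deterministic algorithm is given a non-empty closed set $X\subset\Omega$ and a point $y\in\Omega$. For every $g\in\G^r$, $X$ and $y$, it must return a number $e$ and a curve $\gamma\colon[0,1]\to\R^D$ from $y$ to $X$ with
\[
|e-d^g(X,y)^2|\le\eps,\qquad \energy^g(\gamma)\le d^g(X,y)^2+\eps .
\]
If $n(g,X,y)$ is its number of evaluations, we set
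\[
n^{\mathrm{avg}}(\eps)=\inf_{\text{algorithms}}\ \sup_{g,X}\int_\Omega n(g,X,y)\,dy,
\]
with the upper integral if the integrand is not measurable.

\begin{theorem}\label{thm:average}
Let $D\ge2$, $r>0$ and $\Lambda\ge\Lambda_0(D,r)$. Then
\[
n^{\mathrm{avg}}(\eps)\asymp
\begin{cases}
\eps^{-1/r},& r\ge2,\\
\eps^{-D/r},& r<2.
\end{cases}
\]
\end{theorem}

Under a $C^{1,1}$ bound, the global minimizer is therefore found with an average cost whose exponent does not depend on the dimension. No uniqueness or nondegeneracy is assumed. The reason is that the squared distance is semiconcave, so on average only boundedly many initial velocities survive at each resolution. For $r<2$, minimal curves can merge and separate again, and a set of targets of positive measure inherits the worst case.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:curves} and~\ref{sec:interpolation} collect estimates on curves and on interpolation. Section~\ref{sec:examples} constructs the metrics that give the lower bounds in Section~\ref{sec:lower}. Theorems~\ref{thm:main} and~\ref{thm:sparse} are proved in Section~\ref{sec:sparse}, and Theorem~\ref{thm:average} in Section~\ref{sec:average}.

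\section{Related work}\label{sec:related}

\subsection*{Computation of minimal geodesics}
The estimates of \cite{RW15,Kit25} bound the discretization error in terms of the number of segments. The cost of the global search is studied by Akian, Gaubert and Liu \cite{AGL23a,AGL23b}, who refine a grid only near approximately optimal trajectories. Their multilevel fast marching method needs about $\eps^{-(D+1)/2}$ arithmetic operations in the smooth nondegenerate case. Under further assumptions near the optimal trajectories, they obtain bounds in which $D$ enters only through the constant. The algorithm of Section~\ref{sec:average} shares the idea of successive refinement, but averaging over the target takes the place of such assumptions. Table~\ref{tab:comparison} compares the settings.

\subsection*{Complexity and randomized sampling}
Our model is that of information-based complexity, and the deterministic bounds in Theorem~\ref{thm:main} use its standard interpolation and bump function arguments \cite{Nov88}. The closest randomized result is due to Heinrich and Sindambiwe \cite{HS99}. To integrate a $C^r$ function over $d_2$ variables, uniformly in $d_1$ parameters, the optimal cost exponent is $\max\{(d_1+d_2)/(r+d_2/2),\,d_1/r\}$. Our allocation of samples to scales follows their multilevel method. Their problem is linear and its domains of integration are known, whereas ours are chosen by a nonconvex minimization. Formally, $\kappa$ is their exponent with $d_1=D-\beta$ and $d_2=\beta$, which is fractional when $r<2$.

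Rust \cite{Rus97} showed that randomization helps in stochastic dynamic programming with regular transition densities, which deterministic path problems lack. In motion planning among obstacles, deterministic samples are known to achieve the guarantees of independent uniform ones \cite{JIP18}. Mao and Rubinstein \cite{MR26} subsample the grid shortest path problems that underlie edit distance. They also face paths that overfit the sample, and they handle this by straightening paths at selected scales. We are not aware of an earlier determination of the randomized evaluation complexity of Riemannian shortest paths.

\subsection*{Tools}
Integrating a rough field along translates of a reference curve, and then differentiating in the translation, is an idea from regularization by noise \cite{Dav07,CG16}. The failure of local uniqueness of geodesics below $C^{1,1}$ goes back to Hartman and Wintner \cite{HW51}. For $r\le1$, the length scale in Proposition~\ref{prop:convexity} corresponds to the $C^{1,r/(2-r)}$ regularity of minimal curves proved by Lytchak and Yaman \cite{LY06}. Proposition~\ref{prop:bits} adapts the change of measure argument for best-arm identification \cite{MT04}, and Proposition~\ref{prop:volume} uses Minty's parametrization of monotone sets \cite{Min62}. We prove the versions that we need.

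\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.4cm}|p{3.1cm}|p{3.5cm}|p{3.7cm}|}
\hline
 & \cite{Kit25} & \cite{AGL23a} & This paper\\
\hline
What is counted & segments of the curve & arithmetic operations & evaluations of the metric\\
\hline
Method & discrete energy minimization & multilevel fast marching & any deterministic or randomized method\\
\hline
Global search & minimizer taken as given & included, under growth assumptions & included, for all of $\G^r$\\
\hline
Bounds & upper & upper & upper and lower\\
\hline
\end{tabular}
\medskip
\caption{Three ways of measuring the cost of a minimal geodesic.}
\label{tab:comparison}
\end{table}

\section{Minimal curves and energy}\label{sec:curves}

Fix $g\in\G^r$. Minimal curves between points or compact sets exist by the Arzel\`a--Ascoli theorem and lower semicontinuity. We use two elementary facts about them.

First, a minimal curve has length at most $C\rho$ inside any closed set of diameter $\rho$. Indeed, the arc between its first and last points in the set is minimal.

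Second, put $U=\{|x|\le5\Lambda\sqrt D\}$. Consider any metric whose eigenvalues lie in $[(2\Lambda)^{-1},2\Lambda]$. An $\eps$-minimal curve between points of $\Omega$ has Euclidean length at most $4\Lambda\sqrt D$, and so it stays in $U$.

The \emph{excess} of $\gamma\colon[0,T]\to\R^D$ is
\[
\ex(\gamma)=\energy^g(\gamma)-\frac{d^g(\gamma(0),\gamma(T))^2}{T}.
\]
By the Cauchy--Schwarz inequality, $\length^g(\gamma)^2\le T\energy^g(\gamma)$, with equality at constant speed. Hence the excess is non-negative, and it vanishes for minimal curves of constant speed. For a partition of $[0,T]$ into intervals $I_j$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:superadditive}
\sum_j\ex(\gamma|_{I_j})\le\ex(\gamma).
\end{equation}

On short intervals, two curves of small excess with the same endpoints are close.

\begin{proposition}\label{prop:convexity}
There is a constant $\ell_*\in(0,1]$ with the following property. Let $0<\delta\le1$ and $0<\tau\le\ell_*\delta^{1-\beta}$. If $\gamma,\sigma\colon[0,\tau]\to\R^D$ have the same endpoints and Euclidean speeds at most $4\Lambda^3$, then
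\[
\int_0^\tau|\dot\gamma-\dot\sigma|^2\,ds\le C\bigl(\ex(\gamma)+\ex(\sigma)+\delta^{2\beta}\tau\bigr).
\]
\end{proposition}

\begin{proof}
Put $\mu=(\gamma+\sigma)/2$, $w=(\gamma-\sigma)/2$ and $H_\pm=H(\mu\pm w)$. Since $\beta\le\min\{r,1\}$ and $2\beta=\min\{r,2\}$, we have
\[
\|H_+-H_-\|\le C|w|^\beta,\qquad \|H_++H_--2H(\mu)\|\le C|w|^{2\beta}.
\]
The integrand of $\energy^g(\gamma)+\energy^g(\sigma)-2\energy^g(\mu)$ equals
\[
\dot w^\top(H_++H_-)\dot w+2\dot\mu^\top(H_+-H_-)\dot w+\dot\mu^\top\bigl(H_++H_--2H(\mu)\bigr)\dot\mu ,
\]
which is at least $\Lambda^{-1}|\dot w|^2-C|w|^{2\beta}$ by Young's inequality. Now $|w|^{2\beta}\le\delta^{2\beta}+\delta^{2\beta-2}|w|^2$, and $\int|w|^2\le\tau^2\int|\dot w|^2$ because $w(0)=0$. Using $\ex(\mu)\ge0$, we obtain
\[
\ex(\gamma)+\ex(\sigma)\ge(\Lambda^{-1}-C\ell_*^2)\int_0^\tau|\dot w|^2\,ds-C\delta^{2\beta}\tau .
\]
It remains to choose $\ell_*$ so that $C\ell_*^2\le(2\Lambda)^{-1}$.
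\end{proof}

\section{Multilevel interpolation of the metric}\label{sec:interpolation}

Choose a non-negative $\varphi\in C_c^\infty((-1,1)^D)$ with $\sum_{\nu\in\Z^D}\varphi(x-\nu)=1$. For $k\ge0$, put $\delta_k=2^{-k}$ and $\varphi_{k,\nu}(x)=\varphi(x/\delta_k-\nu)$. Let $P_{k,\nu}$ be the matrix polynomial of degree at most $m$ in each variable that agrees with $H$ on $\delta_k(\nu+\{0,\dots,m\}^D)$. With $H_{-1}=0$, define
\[
H_k=\sum_\nu\varphi_{k,\nu}P_{k,\nu},\qquad F_{k,\nu}=\varphi_{k,\nu}\,(H_k-H_{k-1}).
\]
These fields are smooth and symmetric, and $H_K=\sum_{k\le K}\sum_\nu F_{k,\nu}$. The support of $F_{k,\nu}$ lies in a cube of side $2\delta_k$, and for fixed $k$ these cubes have bounded overlap. Each $F_{k,\nu}$ is determined by at most $C$ values of $H$, and so is the restriction of $H_k$ to any ball of radius $\delta_k$.

\begin{proposition}\label{prop:interpolation}
We have $\|H-H_k\|_\infty\le C\delta_k^r$, and $\|\nabla^jF_{k,\nu}\|_\infty\le C\delta_k^{r-j}$ for $j=0,1,2$. If $r\ge2$, then also $\|\nabla(H-H_k)\|_\infty\le C\delta_k^{r-1}$.
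\end{proposition}

\begin{proof}
Fix $x$, and let $P$ be the Taylor polynomial of $H$ of degree $m$ at $x$. The linear map $H\mapsto H_k$ reproduces $P$. Near $x$ it uses only points within distance $C\delta_k$ of $x$, where $\|H-P\|\le C\delta_k^r$. By scaling,
\[
\|\nabla^j(H_k-P)(x)\|\le C\delta_k^{r-j}\qquad(j=0,1,2).
\]
This proves the bounds on $H-H_k$. For $k\ge1$, subtract the estimates for $k$ and $k-1$ and apply the Leibniz rule. For $k=0$, the bound on $F_{0,\nu}$ follows from $\|H\|_\infty\le\Lambda$.
\end{proof}

\section{Metrics with many minimal curves}\label{sec:examples}

In this section and the next, points are written as $(t,z)\in\R\times\R^{D-1}$, and constants depend only on $D$ and $r$. We work with conformal metrics $g^f=f^2g_{\mathrm{Euc}}$. Call $(f,u)$ a \emph{calibrated pair} if $f$ is positive and continuous, $u$ is Lipschitz, and $|\nabla u|\le f$ almost everywhere. Along every curve we then have
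\begin{equation}\label{eq:calibration}
|(u\circ\gamma)'|\le f(\gamma)|\dot\gamma|\quad\text{almost everywhere}.
\end{equation}
Where $f=|\nabla u|$, the $g^f$-length of an ascending gradient line of $u$ equals the increment of $u$.

\begin{definition}\label{def:bundle}
A \emph{bundle} $(x,y,I,B)$ for $(f,u)$ consists of two points $x,y$, a compact interval $I$ of length $\ell>0$, and a ball $B\subset\R^{D-1}$, such that:
\begin{enumerate}
\item $u(t,z)=t$ on the slab $\{\dist(t,I)\le\ell\}$;
\item $d_0:=u(y)-u(x)\le8\ell$;
\item for each $z\in B$, some curve from $x$ to $y$ of $g^f$-length $d_0$ runs along $I\times\{z\}$.
\end{enumerate}
\end{definition}

It follows that $f\ge1$ on the slab and that $d^{g^f}(x,y)=d_0$.

\subsection{A smooth lens}

\begin{proposition}\label{prop:lens}
There is a calibrated pair, with $f\ge1/2$ smooth and bounded together with each of its derivatives, that has a bundle with $x=(0,0)$, $y=(1,0)$ and $\ell=1/6$.
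\end{proposition}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Put
\[
v(t,z)=\chi(t)\Bigl(\sqrt{t^2+\min\{|z|,1\}^2}-t\Bigr),\qquad u(t,z)=t+v(t,z)-v(1-t,z).
\]
Then $u$ is Lipschitz, and $u=t$ for $1/4\le t\le3/4$. For $|z|<1$, it equals $|(t,z)-x|$ when $t\le1/8$ and $1-|(t,z)-y|$ when $t\ge7/8$. Hence $|\nabla u|^2$ extends smoothly to $\{|z|<1\}$ and equals $1$ there for $t\notin[1/8,7/8]$.

On the open segment from $x$ to $y$ we have $\nabla u=(1,0)$. Choose $\rho_0\in(0,1)$ so that $\partial_tu\ge1/2$ on $[1/8,7/8]\times\{|z|\le\rho_0\}$. Let $\vartheta(z)\in[0,1]$ be smooth, equal to $0$ for $|z|\le\rho_0/2$ and to $1$ for $|z|\ge\rho_0$. Then
\[
f=(1-\vartheta)|\nabla u|+\vartheta\operatorname{Lip}(u)
\]
has the stated regularity, and $(f,u)$ is calibrated.

For $z$ in a small ball $B$ about $0$, the gradient line through $(1/2,z)$ stays in $\{|z|<\rho_0/2\}$ for $1/8\le t\le7/8$, by continuous dependence on initial data. It is parallel to the axis for $1/4\le t\le3/4$, and it continues along straight segments to $x$ and $y$. Thus $I=[5/12,7/12]$ gives a bundle with $d_0=1$.
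\end{proof}

\subsection{Branching for $r<2$}

Below $C^{1,1}$ there are arbitrarily small bundles, and the endpoint $y$ may vary.

\begin{proposition}\label{prop:branching}
Let $r<2$, let $\rho>0$ be sufficiently small, and put $\ell=\rho^{1-\beta}$. Let $M\ge12$, and let $\mathcal P$ be a finite subset of $8\ell\Z\times M\rho\Z^{D-1}$. There is a calibrated pair with
\[
\|f^2\|_{C^r}\le C,\qquad |f-1|\le C\rho^r,
\]
where $C$ does not depend on $\rho,M,\mathcal P$, that has the following property. For $x=(t_0,z_0)\in\mathcal P$, put $I=t_0+[3\ell,4\ell]$ and $B=\{|z-z_0|\le4\rho\}$. Then $(x,y,I,B)$ is a bundle for every $y\in(t_0+[7\ell,8\ell])\times B$.
\end{proposition}

\begin{proof}
Here $\beta=r/2<1$. Let $q\colon\R^{D-1}\to\R$ be smooth away from $0$, supported in $\{|Z|\le5\}$, and equal to $|Z|^{1+\beta}$ for $|Z|\le4$. Let $b\colon\R\to\R$ be smooth, non-negative on $[1,2]$ and $[6,7]$, non-positive on $[5,6]$, and zero elsewhere. We require $\int|b|\ge8/(1-\beta^2)$ on each of these three intervals. Put
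\[
u(t,z)=t+\rho^{1+\beta}\sum_{(t_0,z_0)\in\mathcal P}b\Bigl(\frac{t-t_0}{\ell}\Bigr)q\Bigl(\frac{z-z_0}{\rho}\Bigr),\qquad f=|\nabla u|.
\]
The function $u$ is continuously differentiable, and the summands have disjoint supports. On one support, in the variables $\tau=(t-t_0)/\ell$ and $Z=(z-z_0)/\rho$,
\[
f^2=\bigl(1+\rho^rb'(\tau)q(Z)\bigr)^2+\rho^rb(\tau)^2|\nabla q(Z)|^2 .
\]
Both $q$ and $|\nabla q|^2$ have finite $C^r$ norm, because $1+\beta>r$ and $|\nabla q|^2=(1+\beta)^2|Z|^r$ near $0$. As $\ell\ge\rho$, the bounds on $f$ follow by scaling. Conditions (1) and (2) of Definition~\ref{def:bundle} are immediate.

The axis $Z=0$ is a gradient line. For $0<|Z|\le4$, the gradient lines satisfy $dZ/d\tau=b\nabla q/(1+\rho^rb'q)$, and therefore
\[
\frac{d}{d\tau}|Z|^{1-\beta}=\frac{(1-\beta^2)\,b}{1+\rho^rb'q}.
\]
The denominator lies in $[1/2,2]$ for small $\rho$. So a gradient line with $|Z|\le4$ on $2\le\tau\le5$ reaches the axis backwards within $[1,2]$ and forwards within $[5,6]$. The gradient line through $y$ reaches the axis backwards within $[6,7]$. Joining these lines along the axis gives the curve required in (3).
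\end{proof}

\section{Lower bounds for the number of evaluations}\label{sec:lower}

\subsection{Perturbation along tubes}

Take a bundle from Section~\ref{sec:examples}, a number $0<\delta\le\ell$, an integer $1\le J\le\ell/\delta$, and points $z_i\in B$ at mutual distances at least $3\delta$. The \emph{tubes} are $T_i=I\times\{|z-z_i|<\delta\}$. Dividing $I$ into $J$ equal parts divides each tube into $J$ open \emph{cells}.

Fix smooth functions $\psi_0$ on $\R$ and $\psi$ on $\R^{D-1}$, with values in $[0,1]$ and supports in $(0,1)$ and the open unit ball, such that $\int\psi_0=1/2$ and $\psi(0)=1$. Let $a=1/100$. Given bits $\omega_{ij}\in\{0,1\}$, define
\begin{gather*}
\phi_i(t)=a\delta^r\sum_{j=0}^{J-1}\omega_{ij}\,\psi_0\Bigl(\frac{J(t-\min I)}{\ell}-j\Bigr),\\
\phi(t,z)=\sum_i\phi_i(t)\,\psi\Bigl(\frac{z-z_i}{\delta}\Bigr),\qquad g^\omega=(1-\phi)^2g^f .
\end{gather*}
The cells have length at least $\delta$, so $\|\phi\|_{C^r}\le C$. Hence $g^\omega\in\G^r$ once $\Lambda\ge\Lambda_0(D,r)$. An evaluation of $g^\omega$ depends on at most one bit, namely that of the cell containing the point. Put
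\[
\bar\omega_i=\frac1J\sum_j\omega_{ij},\qquad G_i=\int\phi_i\,dt=\tfrac12a\delta^r\ell\,\bar\omega_i .
\]
The curves in Definition~\ref{def:bundle}(3) show that
\begin{equation}\label{eq:gain}
d^{g^\omega}(x,y)\le d_0-\max_iG_i .
\end{equation}

\begin{proposition}\label{prop:decode}
Suppose that $\ell\le\delta^{1-\beta}$, that there are at least two tubes, and that $\bar\omega_{i^*}-\bar\omega_i\ge\theta>0$ for all $i\ne i^*$. If $\eps<a\delta^r\theta/16$, then every $\eps$-minimal curve of $g^\omega$ from $x$ to $y$ meets $T_{i^*}$ and no other tube.
\end{proposition}

\begin{proof}
Let $\gamma$ be such a curve. Since $\phi\le a\delta^r$, $\eps\le a\delta^r$ and $\delta^r\ell^2\le\delta^2$,
\begin{equation}\label{eq:budget}
\int\bigl(f(\gamma)|\dot\gamma|-(u\circ\gamma)'\bigr)\,ds
\le\frac{1+a\delta^r}{1-a\delta^r}\,d_0-d_0\le32a\delta^r\ell<\frac{\delta^2}{3\ell}.
\end{equation}
The integrand is non-negative by \eqref{eq:calibration}. Suppose that an arc of $\gamma$ joins two different tubes. If it stays in the slab of Definition~\ref{def:bundle}, it contributes at least $\sqrt{\ell^2+\delta^2}-\ell\ge\delta^2/(3\ell)$. If it leaves the slab, then $u$ decreases by at least $\ell$ along some part of it, so it contributes at least $\ell$. Both cases contradict \eqref{eq:budget}. Thus $\gamma$ meets at most one tube.

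If $\gamma$ misses $T_{i^*}$, there is therefore an $i\ne i^*$ such that it meets no tube other than $T_i$. Then $\phi\le\phi_i\circ u$ along $\gamma$, and \eqref{eq:calibration} gives
\[
\length^{g^\omega}(\gamma)\ge\int\bigl(1-\phi_i(u\circ\gamma)\bigr)|(u\circ\gamma)'|\,ds\ge d_0-G_i .
\]
On the other hand, \eqref{eq:gain} gives $\length^{g^\omega}(\gamma)\le d_0-G_{i^*}+8\eps\ell<d_0-G_i$, a contradiction.
\end{proof}

\subsection{Deterministic algorithms}

\begin{proposition}\label{prop:det}
Take the bundle of Proposition~\ref{prop:lens}, or a bundle of Proposition~\ref{prop:branching} with $\mathcal P=\{0\}$ and $\rho$ a fixed small constant. A deterministic algorithm that returns an $\eps$-minimal curve from $x$ to $y$ for every $g\in\G^r$ makes at least $c\eps^{-D/r}$ evaluations on the input $g^f$. The constant does not depend on $y$.
\end{proposition}

\begin{proof}
Define $\delta$ by $a\delta^r=100\eps$. Take $J=\lfloor\ell/\delta\rfloor$ and $W\ge c\delta^{1-D}$ tubes; for small $\eps$ we have $W\ge256$. Suppose that on $g^f$ the algorithm makes at most $WJ/4$ evaluations and returns $\gamma$.

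In at least $W/2$ tubes, at least half of the cells contain no evaluation point. Since $\length^{g^f}(\gamma)\le16\ell$, one of these tubes contains at most $32\ell/W$ of that length. Set the bits of its unevaluated cells to $1$, and all other bits to $0$. The algorithm returns $\gamma$ on $g^\omega$ as well. But
\[
\length^{g^\omega}(\gamma)\ge d_0-\frac{a\delta^r\ell}{8},\qquad d^{g^\omega}(x,y)\le d_0-\frac{a\delta^r\ell}{4},
\]
and the difference exceeds $8\eps\ell\ge\eps d_0$. So $\gamma$ is not $\eps$-minimal for $g^\omega$. Hence the algorithm makes more than $WJ/4\ge c\delta^{-D}$ evaluations.
\end{proof}

\subsection{Randomized algorithms}

We first treat the underlying problem on bits.

\begin{proposition}\label{prop:bits}
Let $J=4N^2$ with an integer $N\ge4$. Let $W$ strings in $\{0,1\}^J$ be divided into groups of at least two. Assume that each group has a \emph{leader}, a string with at least $N$ more ones than every other string in the group. A randomized procedure that reads at most $n$ bits and, on every such input, identifies all leaders with probability at least $3/4$ satisfies $n\ge WJ/800$.
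\end{proposition}

\begin{proof}
Under the law $\mathbb P$, draw the strings independently and uniformly, with $J/2+N$ ones in the first string of each group and $J/2$ ones in the others. Fix a string $i$ that is not first in its group. Let $\mathbb P_i$ be the same law, except that string $i$ has $J/2+2N$ ones. String $i$ is declared a leader with probability at most $1/4$ under $\mathbb P$ and at least $3/4$ under $\mathbb P_i$.

By exchangeability, the law of a run is unchanged if the $j$th new query to a string is answered by its $j$th bit. Let $m_0=\lfloor J/100\rfloor$. Given the preceding bits, each of the first $m_0$ bits of string $i$ equals $1$ with probability in $[1/3,2/3]$ under either law. The two probabilities differ by at most $2N/(0.99J)\le1.1J^{-1/2}$. Each bit therefore contributes at most $6/J$ to the Kullback--Leibler divergence. By Pinsker's inequality, the two laws of these $m_0$ bits are within $1/4$ in total variation.

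Couple the two runs so that these bits agree with probability at least $3/4$, with the same other strings and the same internal randomness. The outputs differ with probability at least $1/2$. Hence, under $\mathbb P$, more than $m_0$ bits of string $i$ are read with probability at least $1/4$. Summing expectations over the at least $W/2$ choices of $i$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:ran}
We have $n^{\mathrm{ran}}(\eps)\ge c\eps^{-\kappa}$. For $r\ge2$, the bound holds for the single pair in Proposition~\ref{prop:lens}.
\end{proposition}

\begin{proof}
Let $\delta$ be small, and let $J=4N^2$ satisfy
\begin{equation}\label{eq:parameters}
64\le J\le\frac{\delta^{-\beta}}{6},\qquad \eps<\frac{a\delta^r}{32\sqrt J}.
\end{equation}
We construct $W\ge c\delta^{\beta-D}$ tubes, divided into groups, such that the output curves identify the leaders. The gap between a leader and the other strings of its group is at least $\theta=N/J=1/(2\sqrt J)$.

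If $r\ge2$, then $\beta=1$. Place $W\ge c\delta^{1-D}$ tubes in the bundle of Proposition~\ref{prop:lens} and regard them as one group. Proposition~\ref{prop:decode} applies directly.

If $r<2$, use Proposition~\ref{prop:branching} with $\rho=\delta$. Let $\mathcal P$ consist of the lattice points $x$ for which $x$ and $y=x+(7\ell,0)$ lie in $\Omega$. In each bundle place one group of two tubes, centered at distance $2\delta$ on opposite sides of the axis. Let $\phi$ be the sum of the perturbations of all the bundles.

The conformal factor of $g^\omega$ is within $C\delta^r$ of $1$, and $\eps\le\delta^r$. An $\eps$-minimal curve from $x$ to $y$ thus has Euclidean length at most $(1+C\delta^r)|x-y|$. It therefore stays within $C\delta^{r/2}\ell=C\delta$ of the segment $[x,y]$, with $C$ independent of $M$. For a large constant $M$ and small $\delta$, it meets no tube of another bundle. Removing the perturbations of the other bundles leaves its length unchanged and does not decrease the distance, so Proposition~\ref{prop:decode} applies to it. The number of tubes is $W\ge c\ell^{-1}\delta^{1-D}=c\delta^{\beta-D}$.

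In both cases, Proposition~\ref{prop:bits} shows that at least $c\delta^{\beta-D}J$ evaluations are needed. Let $C_0$ be a large constant. The choice $\delta=C_0\eps^{1/r}$, $J=64$ satisfies \eqref{eq:parameters} and gives $c\eps^{-(D-\beta)/r}$. The choice $\delta=C_0\eps^{1/(r+\beta/2)}$, with the largest $J=4N^2\le\delta^{-\beta}/6$, also satisfies \eqref{eq:parameters} and gives $c\eps^{-D/(r+\beta/2)}$.
\end{proof}

\begin{remark}
These lower bounds persist if $\G^r$ is restricted to $C^\infty$ conformal metrics. Mollify $f^2$ so that $f$ changes by a factor in $[1-\eps,1+\eps]$. This does not increase the $C^r$ norm. An evaluation still depends only on the bit of its cell, and $\eps$-minimal curves of the mollified metric are $C\eps$-minimal for the original one.
\end{remark}

\section{Approximation of minimal curves via a sparse random metric}\label{sec:sparse}

We define $\hat g$ in Section~\ref{sec:construction}. Its error is estimated along translates of reference curves in Section~\ref{sec:reference}, and along general curves in Section~\ref{sec:general}. Section~\ref{sec:proofs} completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}.

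\subsection{Construction and cost}\label{sec:construction}

Let $\lambda=\log(1/\eps)$, and let $K$ be the least integer with $\delta_K^r\le\eps$. Then $K+1\le C\lambda$, and
\begin{equation}\label{eq:scales}
\eps\le C\delta_k^r\le C\delta_k^{2\beta}\qquad(0\le k\le K).
\end{equation}
Let $\xi_{k,\nu}$ be independent Bernoulli variables with means
\[
p_k=\min\bigl\{1,\ \lambda^3\eps^{-2}\delta_k^{2r+\beta}\bigr\}.
\]
Fix a smooth compactly supported $\chi\colon\R^D\to[0,1]$ that equals $1$ on $U$. The metric $\hat g$ is given by the matrix
\[
\hat H=\chi\sum_{k=0}^K\sum_\nu\frac{\xi_{k,\nu}}{p_k}F_{k,\nu}+(1-\chi)\,\mathrm{Id}.
\]
The set $S$ consists of the points needed to determine those $F_{k,\nu}$ for which $\xi_{k,\nu}=1$ and $\chi\varphi_{k,\nu}\not\equiv0$. On $U$ we have
\begin{equation}\label{eq:decomposition}
\hat H-H=(H_K-H)+\sum_{k=0}^KZ_k,\qquad Z_k=\sum_\nu\Bigl(\frac{\xi_{k,\nu}}{p_k}-1\Bigr)F_{k,\nu},
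\end{equation}
where the fields $Z_k$ are defined on all of $\R^D$.

\begin{proposition}\label{prop:cost}
We have $\mathbb E|S|\le C\lambda^4\eps^{-\kappa}$. For every outcome,
\begin{equation}\label{eq:pointwise}
\|\nabla^jZ_k\|_\infty\le C\lambda^{-3}\eps\,\delta_k^{-\beta-j}\qquad(j=0,1,2),
\end{equation}
and the eigenvalues of $\hat H$ lie in $[(2\Lambda)^{-1},2\Lambda]$.
\end{proposition}

\begin{proof}
Level $k$ contributes at most $C\lambda^3\min\{\delta_k^{-D},\eps^{-2}\delta_k^{2r+\beta-D}\}$ to $\mathbb E|S|$. Put $\delta_*=\eps^{1/(r+\beta/2)}$. For $\delta_k\ge\delta_*$, the first term of the minimum is at most $\delta_*^{-D}$. For $\delta_K\le\delta_k\le\delta_*$, the second term is monotone in $\delta_k$. Its values at the two ends are $\delta_*^{-D}$ and at most $C\eps^{-(D-\beta)/r}$. Summing over $k$ proves the first claim.

If $p_k=1$, then $Z_k=0$. Otherwise \eqref{eq:scales} gives $\delta_k^r/p_k\le C\lambda^{-3}\eps\delta_k^{-\beta}$, and \eqref{eq:pointwise} follows from Proposition~\ref{prop:interpolation}. By \eqref{eq:scales} again, the field $H_K-H+\sum_kZ_k$ is bounded by $C\sqrt\eps$ on $\R^D$. This gives the last claim for small $\eps$.
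\end{proof}

\subsection{Error along translates of reference curves}\label{sec:reference}

Put $\zeta=\eps\delta_K$, and fix a $g$-minimal curve between each pair of points of $\zeta\Z^D$. For $x,y\in U$ we define a \emph{reference curve} $\sigma_{x,y}$ from $x$ to $y$. If $|x-y|\le\delta_K$, it is a $g$-minimal curve. Otherwise, let $x',y'$ be lattice points nearest to $x,y$. Then $\sigma_{x,y}$ consists of the segment from $x$ to $x'$, the fixed curve from $x'$ to $y'$, and the segment from $y'$ to $y$. In both cases
\begin{equation}\label{eq:reference}
\length^g(\sigma_{x,y})\le(1+C\eps)\,d^g(x,y).
\end{equation}
These curves are used only in the analysis, and they do not depend on the $\xi_{k,\nu}$. Set
\[
V=2\Lambda^2,\qquad \ell_k=\ell_*\delta_k^{1-\beta}.
\]

\begin{proposition}\label{prop:event}
With probability at least $7/8$, the following holds for all $k\le K$ and all $x,y\in U$ with $|x-y|\le V\ell_k$. Parametrize $\sigma=\sigma_{x,y}$ with unit $g$-speed, and put
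\[
A(s,h)=\int_0^s\dot\sigma(t)^\top Z_k(\sigma(t)+h)\,\dot\sigma(t)\,dt .
\]
Then, for $0\le s\le\length^g(\sigma)$ and $|h|\le6\Lambda^3$,
\[
|A(s,h)|+\delta_k|\nabla_hA(s,h)|\le C\lambda^{-1}\eps\,\ell_k .
\]
\end{proposition}

\begin{proof}
We may assume $p_k<1$. We first reduce to finitely many cases. By \eqref{eq:pointwise}, a piece of $\sigma$ of length at most $C\delta_k$ contributes at most $C\lambda^{-3}\eps\ell_k$ to $A$ and to $\delta_k\nabla_hA$. This disposes of the case $|x-y|\le\delta_K$ and of the two end segments. So we may suppose that $\sigma$ is one of the fixed minimal curves, of length at most $C\ell_k$, and for the same reason that $s\in\zeta\Z$.

Moving $h$ to a nearest point of $\zeta\Z^D$ changes $A$ and $\delta_k\nabla_hA$ by at most
\[
C\ell_k\zeta\lambda^{-3}\eps\delta_k^{-\beta-1}\le C\lambda^{-3}\eps\ell_k .
\]
Since $\zeta\ge c\eps^{1+1/r}$, at most $\eps^{-C}$ choices of $(k,\sigma,s,h)$ remain.

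Fix one of them. Then $A$ and each component of $\delta_k\nabla_hA$ have the form
\[
Y=\sum_\nu\Bigl(\frac{\xi_{k,\nu}}{p_k}-1\Bigr)b_\nu
\]
with deterministic coefficients. By Proposition~\ref{prop:interpolation}, $|b_\nu|$ is at most $C\delta_k^r$ times the length of $\sigma$ in a cube of side $2\delta_k$. Since $\sigma$ is minimal and the cubes have bounded overlap,
\[
\max_\nu|b_\nu|\le C\delta_k^{r+1},\qquad\sum_\nu|b_\nu|\le C\delta_k^r\ell_k .
\]
The summands of $Y$ are independent and centered. Each is bounded by $C\delta_k^{r+1}/p_k\le C\lambda^{-3}\eps\ell_k$, and
\[
\operatorname{Var}Y\le C\delta_k^{2r+1}\ell_k/p_k\le C\lambda^{-3}\eps^2\ell_k^2 .
\]
For $M\ge1$, Bernstein's inequality gives
\[
\mathbb P\bigl(|Y|>M\lambda^{-1}\eps\ell_k\bigr)\le2\exp\Bigl(-\frac{cM^2\lambda^{-2}}{\lambda^{-3}+M\lambda^{-4}}\Bigr)\le2\eps^{cM/2}.
\]
A union bound with a sufficiently large constant $M$ finishes the proof.
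\end{proof}

\subsection{Error along general curves}\label{sec:general}

Write $\energy_k(\gamma)=\int\dot\gamma^\top Z_k(\gamma)\dot\gamma\,ds$. The next estimate holds for all curves at once, including curves that depend on the $\xi_{k,\nu}$.

\begin{proposition}\label{prop:general}
Assume the event of Proposition~\ref{prop:event}. Let $\gamma,\gamma^*\colon[0,T]\to U$ have the same endpoints and Euclidean speeds at most $V$, and suppose $\ex(\gamma^*)=0$. Put $R=\eps T+\sqrt{\eps T\ex(\gamma)}$. Then, for every $k\le K$,
\[
|\energy_k(\gamma)-\energy_k(\gamma^*)|\le C\lambda^{-1}R,\qquad
|\energy_k(\gamma)|\le C\lambda^{-1}(R+\eps).
\]
\end{proposition}

\begin{proof}
Step 1: short intervals. Let $\gamma\colon[0,\tau]\to U$ be any curve of speed at most $V$, where $\tau\le\ell_k$. Let $\sigma$ be the reference curve with the same endpoints, parametrized on $[0,\tau]$ with constant $g$-speed $v$. By \eqref{eq:reference}, we have $v\le C$, $|\dot\sigma|\le2\Lambda V=4\Lambda^3$ and $\ex(\sigma)\le C\eps\tau$.

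In this parametrization the integral in Proposition~\ref{prop:event} becomes $\tilde A(s,h)=vA(vs,h)$, which obeys the same bounds. In particular,
\begin{equation}\label{eq:local1}
|\energy_k(\sigma)|=|\tilde A(\tau,0)|\le C\lambda^{-1}\eps\ell_k .
\end{equation}
Put $w=\gamma-\sigma$, so that $|w|\le6\Lambda^3$. Since $w(\tau)=0$,
\[
Z_k(\gamma(t))-Z_k(\sigma(t))=-\int_t^\tau\bigl(\dot w(s)\cdot\nabla\bigr)Z_k\bigl(\sigma(t)+w(s)\bigr)\,ds .
\]
Fubini's theorem now gives
\[
\int_0^\tau\dot\sigma^\top\bigl(Z_k(\gamma)-Z_k(\sigma)\bigr)\dot\sigma\,dt
=-\int_0^\tau\nabla_h\tilde A(s,w(s))\cdot\dot w(s)\,ds .
\]
Here $|\nabla_h\tilde A|\le C\lambda^{-1}\eps\delta_k^{-\beta}$. Moreover, by \eqref{eq:pointwise},
\[
\bigl|\dot\gamma^\top Z_k(\gamma)\dot\gamma-\dot\sigma^\top Z_k(\gamma)\dot\sigma\bigr|\le C\lambda^{-3}\eps\delta_k^{-\beta}|\dot w| .
\]
We combine these bounds, and then use the Cauchy--Schwarz inequality, Proposition~\ref{prop:convexity} and \eqref{eq:scales}. The result is
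\begin{equation}\label{eq:local2}
\begin{split}
|\energy_k(\gamma)-\energy_k(\sigma)|
&\le C\lambda^{-1}\eps\delta_k^{-\beta}\int_0^\tau|\dot w|\,ds\\
&\le C\lambda^{-1}\eps\delta_k^{-\beta}\Bigl(\sqrt{\tau\ex(\gamma)}+\delta_k^\beta\tau\Bigr)
\le C\lambda^{-1}\Bigl(\sqrt{\eps\tau\ex(\gamma)}+\eps\tau\Bigr).
\end{split}
\end{equation}

Step 2: the whole interval. If $T\le\ell_k$, the curves $\gamma$ and $\gamma^*$ have the same reference curve. The first claim follows from \eqref{eq:local2} applied to both, and the second from \eqref{eq:local1} and \eqref{eq:local2}.

If $T>\ell_k$, divide $[0,T]$ into equal intervals of length $\tau\in[\ell_k/2,\ell_k]$. Sum \eqref{eq:local1} and \eqref{eq:local2} over them. The Cauchy--Schwarz inequality and \eqref{eq:superadditive} give $|\energy_k(\gamma)|\le C\lambda^{-1}R$. In the same way $|\energy_k(\gamma^*)|\le C\lambda^{-1}\eps T$, and both claims follow.
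\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Proposition~\ref{prop:cost} and Markov's inequality, (1) holds with probability at least $7/8$. We show that (2) and (3) hold on the event of Proposition~\ref{prop:event}.

Let $x,y\in\Omega$ be distinct, and write $d=d^g(x,y)$ and $\hat d=d^{\hat g}(x,y)$. Let $\gamma$ be an $\eps$-minimal curve of $\hat g$ from $x$ to $y$, parametrized with unit $\hat g$-speed on $[0,T]$. Then $T\le Cd\le C$. Let $\gamma^*$ be a $g$-minimal curve from $x$ to $y$ with constant speed on $[0,T]$. Both curves lie in $U$. By ellipticity, $|\dot\gamma|\le\sqrt{2\Lambda}$ and $|\dot\gamma^*|\le\Lambda\sqrt{2\Lambda}$, so both speeds are at most $V$. We have
\[
\energy^{\hat g}(\gamma)=T\le(1+\eps)^2\hat d^{\,2}/T\le\energy^{\hat g}(\gamma^*)+3\eps T .
\]
Using \eqref{eq:decomposition}, the bound $\|H_K-H\|_\infty\le C\eps$ and Proposition~\ref{prop:general}, we obtain
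\[
\ex(\gamma)=\energy^g(\gamma)-\energy^g(\gamma^*)
\le C\eps T+\sum_{k=0}^K|\energy_k(\gamma)-\energy_k(\gamma^*)|
\le C\Bigl(\eps T+\sqrt{\eps T\ex(\gamma)}\Bigr).
\]
Hence $\ex(\gamma)\le C\eps T$. It follows that
\[
\length^g(\gamma)^2\le T\energy^g(\gamma)=d^2+T\ex(\gamma)\le(1+C\eps)d^2,
\]
which is (2).

Now take $\gamma$ minimal for $\hat g$, so that $T=\hat d$. The second bound of Proposition~\ref{prop:general} gives $|\energy^{\hat g}(\gamma)-\energy^g(\gamma)|\le C\eps$. Therefore
\[
|\hat d-d|\le|T-d^2/T|\le C\eps+\ex(\gamma)\le C\eps,
\]
which is (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Propositions~\ref{prop:det} and~\ref{prop:ran}. For the randomized upper bound, apply Theorem~\ref{thm:sparse} with $\eps/C$ in place of $\eps$. Stop without evaluating if $S$ violates (1), and otherwise return minimal curves of $\hat g$.

For the deterministic upper bound, use the same construction with all $p_k=1$. It takes at most $C\eps^{-D/r}$ evaluations and gives $\hat H=H_K$ on $U$. The $g$-length and the $\hat g$-length of each curve in $U$ then agree up to a factor $1+C\eps$. So minimal curves of $\hat g$ are $C\eps$-minimal for $g$, and we rescale $\eps$ as before.
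\end{proof}

\section{Energy minimization for a typical target}\label{sec:average}

In Sections~\ref{sec:supergradients} and~\ref{sec:subdivision} we assume $r\ge2$. We fix $g$ and $X$ and write $\Psi(y)=d^g(X,y)^2$.

\subsection{Geodesics and approximate supergradients}\label{sec:supergradients}

The Christoffel symbols of $g$ are bounded and Lipschitz, and minimal curves of constant speed solve the geodesic equation. Let $\gamma_{y,v}\colon[0,1]\to\R^D$ be the geodesic with initial point $y$ and initial velocity $v$. The initial velocity of any minimal geodesic between points of $\Omega$ lies in $Q_0=[-V_0,V_0]^D$, where $V_0=\lceil\Lambda\sqrt D\rceil$.

Put $\|w\|_*=\|w\|_\infty+\|\dot w\|_\infty$. For $v\in Q_0$, $\gamma=\gamma_{y,v}$ and any Lipschitz $w$, Taylor's formula and the geodesic equation give
\begin{equation}\label{eq:variation}
\Bigl|\energy^g(\gamma+w)-\energy^g(\gamma)-2\bigl[w^\top H(\gamma)\dot\gamma\bigr]_0^1\Bigr|\le C\|w\|_*^2 .
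\end{equation}

\begin{proposition}\label{prop:volume}
Let $M\ge1$ and $\eta>0$. Let $\mathcal N_\eta$ be the set of $(y,p)\in\Omega\times\R^D$ such that $|p|\le M$ and
\[
\Psi(y')\le\Psi(y)+p\cdot(y'-y)+M\bigl(\eta+|y'-y|^2\bigr)\quad\text{for all }y'\in\Omega .
\]
Then $\mathcal N_\eta$ has Lebesgue measure at most $C(D,M)\,\eta^{D/2}$.
\end{proposition}

\begin{proof}
The set is closed because $\Psi$ is continuous. Let $(y_1,p_1),(y_2,p_2)\in\mathcal N_\eta$ satisfy $p_1-3My_1=p_2-3My_2$. Adding their defining inequalities gives
\[
0\le(p_1-p_2)\cdot(y_2-y_1)+2M\bigl(\eta+|y_1-y_2|^2\bigr)=M\bigl(2\eta-|y_1-y_2|^2\bigr).
\]
The map $(y,p)\mapsto(y,p-3My)$ preserves volume. On the image of $\mathcal N_\eta$, the second coordinate is bounded, and each fiber over it has diameter at most $\sqrt{2\eta}$. The claim follows from Fubini's theorem.
\end{proof}

\subsection{Subdivision of the initial velocities}\label{sec:subdivision}

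The algorithm runs in stages $j=j_0,j_0+1,\dots$. At stage $j$, put $\eta=4^{-j}$, let $k$ be the least integer with $\delta_k^r\le\eta$, and let $g_k$ be the metric with matrix $H_k$. We choose the constant $j_0$ so large that the eigenvalues of $H_k$ lie in $[(2\Lambda)^{-1},2\Lambda]$. Since $r\ge2$,
\begin{equation}\label{eq:eta}
\delta_k^{r-1}\le\sqrt\eta\le C\delta_k .
\end{equation}
Each stage has a family of \emph{active} closed dyadic cubes of side $2^{-j}$ in $Q_0$. At stage $j_0$ all of them are active.

For an active cube $Q$, let $\tilde\gamma_Q$ be the geodesic of $g_k$ that starts at $y$ with velocity equal to the center of $Q$. By Proposition~\ref{prop:interpolation}, the Christoffel symbols of $g_k$ and $g$ differ by at most $C\delta_k^{r-1}$. Speeds stay bounded by conservation of energy. Gronwall's inequality and \eqref{eq:eta} therefore give a constant $C_1$ with
\begin{equation}\label{eq:gronwall}
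\|\tilde\gamma_Q-\gamma_{y,v}\|_*\le C_1\sqrt\eta\qquad(v\in Q).
\end{equation}
Let $\Xi_Q$ be the set of curves $\gamma$ from $y$ to $X$ with $\|\gamma-\tilde\gamma_Q\|_*\le C_1\sqrt\eta$. On this set, $|\energy^{g_k}-\energy^g|\le C_2\eta$ for a constant $C_2$. Put
\[
e_Q=\min_{\gamma\in\Xi_Q}\energy^{g_k}(\gamma),\qquad e=\min_{Q\text{ active}}e_Q ,
\]
with $e_Q=\infty$ if $\Xi_Q$ is empty. Otherwise the minimum is attained, by compactness and lower semicontinuity.

If $2C_2\eta\le\eps$, the algorithm returns $e$ and a curve attaining it. If not, it \emph{keeps} the cubes with $e_Q\le e+2C_2\eta$, and their dyadic children are the active cubes of the next stage.

\begin{proposition}\label{prop:subdivision}
For $r\ge2$, this algorithm solves the target problem, and
\[
\int_\Omega n(g,X,y)\,dy\le C\eps^{-1/r}.
\]
\end{proposition}

\begin{proof}
Step 1: correctness. Let $\gamma_{y,v^*}$ be a minimal geodesic from $y$ to $X$. Every active cube satisfies $e_Q\ge\Psi(y)-C_2\eta$. If an active cube $Q$ contains $v^*$, then $\gamma_{y,v^*}\in\Xi_Q$ by \eqref{eq:gronwall}. So $e_Q\le\Psi(y)+C_2\eta$, and $Q$ is kept. By induction, $v^*$ lies in an active cube at every stage. Thus $|e-\Psi(y)|\le C_2\eta$, and a curve attaining $e$ has $g$-energy at most $\Psi(y)+2C_2\eta$.

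Step 2: the cost of one cube. The curve $\tilde\gamma_Q$ has bounded speed, so following it for time $\delta_k$ takes at most $C$ evaluations. By \eqref{eq:eta}, all curves of $\Xi_Q$ stay within $C\delta_k$ of it. Hence $e_Q$ and a minimizer are determined by at most $C/\delta_k\le C\eta^{-1/r}$ evaluations.

Step 3: the number of cubes. If $Q$ is kept, some $\gamma\in\Xi_Q$ satisfies $\energy^g(\gamma)\le\Psi(y)+4C_2\eta$. For every $v\in Q$, we have $\|\gamma-\gamma_{y,v}\|_*\le2C_1\sqrt\eta$. Given $y'\in\Omega$, the curve $s\mapsto\gamma(s)+(1-s)(y'-y)$ joins $y'$ to $X$. Apply \eqref{eq:variation} to this curve and to $\gamma$, both as perturbations of $\gamma_{y,v}$, and subtract. The boundary terms at $s=1$ cancel, and we obtain
\[
\Psi(y')\le\Psi(y)-2(H(y)v)\cdot(y'-y)+C\bigl(\eta+|y'-y|^2\bigr).
\]
Thus $(y,-2H(y)v)\in\mathcal N_\eta$ for all $v\in Q$, with $M$ a suitable constant.

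The sets $-2H(y)Q$ have disjoint interiors and volume at least $c\eta^{D/2}$. So the number of kept cubes is at most $C\eta^{-D/2}$ times the measure of the fiber of $\mathcal N_\eta$ over $y$. By Proposition~\ref{prop:volume}, this bound has integral at most $C$ over $\Omega$.

The average cost of stage $j$ is therefore at most $C4^{j/r}$. The last stage has $4^j\le C/\eps$, and summing the geometric series proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Let $r\ge2$. The upper bound is Proposition~\ref{prop:subdivision}. For the lower bound, take $g=g_{\mathrm{Euc}}$, $X=\{0\}$ and $|y|\ge1/2$. The segment $[0,y]$ contains diameters of at least $c/\delta$ disjoint open balls of radius $\delta$. Suppose that fewer than half of them contain an evaluation point. In each of the others, subtract from the conformal factor a fixed smooth radial bump, scaled to radius $\delta$ and height $\delta^r$. The new metric lies in $\G^r$ and produces the same output, while its squared distance is smaller by at least $c\delta^r$. This is a contradiction for $\delta=C_0\eps^{1/r}$ with $C_0$ large. Hence $n(g_{\mathrm{Euc}},\{0\},y)\ge c\eps^{-1/r}$ for all such $y$.

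Let $r<2$. For the upper bound, minimize the energy of the deterministic metric $\hat g$ from the proof of Theorem~\ref{thm:main}, with $\eps/C$ in place of $\eps$. For the lower bound, take $g^f$ from Proposition~\ref{prop:branching}, with $\mathcal P=\{0\}$ and $\rho$ a constant so small that $8\ell\le1$. Let $X=\{0\}$. The admissible endpoints $y\in\Omega$ form a set of positive measure at positive distance from $0$. For such $y$ and any metric in $\G^r$, a curve solving the target problem is $C\eps$-minimal. Proposition~\ref{prop:det} gives $n(g^f,\{0\},y)\ge c\eps^{-D/r}$ for each of them, and we integrate over $y$.
\end{proof}

\begin{remark}
Our bounds count evaluations in a fixed dimension. We make no claim about arithmetic cost or about the growth of the constants with $D$, and we have not determined the power of the logarithm in Theorem~\ref{thm:main}. For $r<2$, the randomized lower bound uses many pairs of nearby points. The randomized exponent for a single pair in that range is at most $\kappa$, and its value is not determined here.
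\end{remark}

\section*{Generative AI}
This paper, including its proofs, was written by an AI system.

\end{document}
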